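# Action Dependent State Communication in Any Order: Exact Results for Binary Decisions and Binary Readouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder faces many independent copies of a finite controlled process, such as targets to inspect or memory cells to write. It observes the outcome of every action and may return to the copies in any order. The decoder is not told the order. The capacity–distortion function is characterized, for arbitrary finite-horizon dynamics, in two cases: the decoder makes one binary decision per copy using a separate, state-independent link, or it reads one bit from each copy and wants only the message. The formula has no auxiliary random variables. It charges rate for the states that nature reveals and none for the encoder's own choices. Consequently, if a binary-output channel with state known at the encoder can be written in any order and read back, its capacity is the same as when the decoder knows the state. This also holds for scalar Gaussian cells whose gain, offset and noise level depend on a finite-valued state. For general finite alphabets the formula remains an upper bound, and it can be loose by an unbounded factor.

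## I. Introduction

Suppose that an underwater vehicle has surveyed a field of objects and must tell a surface station, over a slow link, which of them are mines. It can take further views at a cost. It chooses each view in the light of the earlier ones, and it can leave an object and come back. What is the best tradeoff among link rate, classification error and sensing cost? Active classification [2] is the scenario that motivated Choudhuri and Mitra [1]. Their model, however, takes a single action per state, in a prescribed order.

The framework here removes both restrictions. Each of $n$ independent *cells* undergoes $K$ actions, and each action produces a state whose law depends on that cell's history. The encoder decides which cell to act on next. This freedom exists for targets and memory cells, though not for time slots. Unlike in [1], our transmission link does not depend on the states. The decoder may instead read the cells directly.

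For a prescribed order, adaptivity is known not to increase capacity in the standard models. Output feedback does not increase the Gel'fand–Pinsker capacity [4], [5], and past states do not help the action encoder in Weissman's two-stage channel [3], [6]. Single-letter results cover one probing action per state [7] and several actions when each cell is finished before the next is begun [8]; see also the cell-by-cell rewriting in [9]. The Gel'fand–Pinsker optimization for binary outputs was recently simplified in [10]. Feedback does help an encoder with one step of state lookahead [11], but by [5] it cannot then exceed the Gel'fand–Pinsker capacity. Yao and Jafar reach the capacity of an informed decoder by giving the terminals non-signaling correlations [12].

The order can matter a great deal. Suppose that some memory cells are perfect and the others store a coin flip when written. Writing the bad cells first and reading them back turns them into stuck-at defects, whose locations the decoder need not know [13]. In general, though, there is no natural order from worse cells to better ones.

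The contributions are as follows. For every finite cell model, we find the capacity–distortion function when the decoder either makes a binary decision or reads a bit (Theorem 1). This solves rate-limited binary active classification of independent targets over a state-independent link. It also shows that free order with read-back is worth exactly as much as decoder state information on a binary-output channel, with no shared resource. For larger alphabets we give a sufficient condition for the formula with one write per cell (Theorem 2), and a counterexample to it in general (Theorem 3).

The code uses superposition and multicoding as in [3], [4], implemented by rejection sampling as in [15]. The main step is to let one layered codebook serve all cell histories, with each cell waiting for the layer at which it should act. The waiting rule is a Skorokhod embedding by binary splits, as in Dubins [16]. Long sequences of weak signals appear earlier in interactive source coding and information complexity [17], [18]. The converse is a chain rule in the style of directed information [19]. The counterexample adapts Dvir's polynomial method [20] in the closure form of [21].

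Section II gives the model and the main theorem, followed by its achievability and converse. Section III treats larger alphabets. Section IV works out examples, and Section V concludes.

## II. Problem Setup and Main Result

Logarithms are to base 2, $h_2$ is the binary entropy function, and bold letters denote vectors indexed by the $n$ cells.

A cell has finite state and action alphabets $\mathcal S$ and $\mathcal A$, and a horizon $K$. Write

$$T_k=(S_0,A_1,S_1,\dots,A_k,S_k),\qquad G_k=(T_{k-1},A_k),\qquad G_0=\emptyset .$$

Thus $G_k$ is the cell's history just before $S_k$ appears. Given everything that has happened so far in all cells, $S_k$ is drawn from a fixed pmf $p(s_k|g_k)$. The complete history $T=T_K$ determines a readout $Y=y(T)\in\mathcal Y$, a cost $c(T)$, and a distortion $d(T,\hat s)$ for each estimate $\hat s\in\hat{\mathcal S}$. Costs and distortions are finite, as are $\mathcal Y$ and $\hat{\mathcal S}$. Early stopping is modeled by a null action. There is also a discrete memoryless link $p(z|x)$ of capacity $C_0\ge0$.

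A code for $n$ cells consists of

- a *message set*, on which $M$ is uniform and independent of the initial states;
- an *action encoder* that sees $M$ and all $n$ initial states, and then repeatedly picks an unfinished cell and its next action as a function of $M$ and all states seen so far;
- a *channel encoder* that maps $M$ and all the states to $n$ link inputs $\mathbf X$; and
- a *decoder* that maps $(\mathbf Y,\mathbf Z)$ to estimates $\hat M$ and $\hat{\mathbf S}$.

A triple $(R,D,\Gamma)$ with $R\ge0$ is *achievable* if the following holds for every $\epsilon>0$ and all large $n$. Some code has at least $2^{n(R-\epsilon)}$ messages, error probability at most $\epsilon$, expected distortion per cell at most $D+\epsilon$, and expected cost per cell at most $\Gamma+\epsilon$. The capacity–distortion function $C(D,\Gamma)$ is the supremum of the achievable rates.

Call a law $P$ of $(T,B)$ *admissible* if it has the form

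$$p(s_0)\prod_{k=1}^K P(a_k|t_{k-1})\,p(s_k|g_k)\cdot P(b|t),$$

and define

$$J(P)=\sum_{k=0}^K I(B;S_k|G_k).$$

**Theorem 1.** *For all finite alphabets, if $(R,D,\Gamma)$ is achievable, then some admissible law with $B=(Y,\hat S)$ satisfies*

$$R\le C_0+H(Y)-J(P),\qquad \mathsf E\,d(T,\hat S)\le D,\qquad \mathsf E\,c(T)\le\Gamma. \tag{1}$$

*If $|\mathcal Y|\,|\hat{\mathcal S}|\le2$, then every triple with $R\geq0$ that satisfies (1) is achievable. In particular, whenever some rate is achievable:*

*(a) For binary decisions and no readout,*

$$C(D,\Gamma)=C_0-\min\sum_{k=0}^K I(\hat S;S_k|G_k).$$

*(b) For a binary readout and no estimation,*

$$C(\Gamma)=C_0+\max\sum_{k=1}^K I(A_k;Y|T_{k-1}).$$

*The optimizations are over admissible laws that meet the constraints.*

*Remark 1.* The chain rule gives

$$I(B;T)=J(P)+\sum_{k=1}^K I(B;A_k|T_{k-1}). \tag{2}$$

With $B=Y$, this turns (1) into (b). In case (a), running the randomized policy separately on each cell and compressing the records with test channel $P(\hat s|t)$ takes rate $I(\hat S;T)$. The theorem removes every action term from this rate.

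*Remark 2.* Hidden targets are included. Suppose that each cell has an independent unobserved class $\Theta$ that governs its states. Under any schedule the likelihood factors over the cells, so the posterior of a cell's class depends only on that cell's history. Take $p(s_k|g_k)$ to be the predictive law, and take $d(t,\hat s)$ to be the posterior expected loss.

*Remark 3.* The admissible laws form a polytope, and $J(P)=\sum_k D\big(P_{G_kBS_k}\,\|\,P_{G_kB}\,p(s_k|g_k)\big)$ is convex on it. Both formulas are therefore finite convex programs.

The achievability proof rests on a procedure for a single cell. An *$r$-round plan* starts from $V_0=S_0$. In round $j$ it draws a label $U_j\sim p(u_j|u^{j-1},v_{j-1})$. It then performs zero or more actions, determined by $U^j$ and the history. Let $V_j$ be the history after round $j$, with the round of each action noted. All $K$ actions are complete after round $r$, and a last label $B=U_{r+1}$ is then drawn. The *rate* of the plan is

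$$\rho=\sum_{j=1}^{r+1}I_j,\qquad I_j=I(U_j;V_{j-1}|U^{j-1}).$$

A *Bayesian* plan has a prior $\pi_0(b)$ and kernels $W_j(u|b,u^{j-1})$ that do not depend on the cell's history. It keeps a belief $\pi$ about $B$, initially $\pi_0$ and always determined by the labels and history so far. It obeys three rules.

1. The label $U_j$ is drawn from $\sum_b\pi(b)W_j(\cdot|b,U^{j-1})$, and $\pi$ is then updated by Bayes' rule.
2. At a bounded number of other moments, the belief may be *reset* from its current value $\pi^{\rm old}$ to another value $\pi^{\rm new}$.
3. The last label $B$ is drawn from the final belief.

The first lemma says that only the resets cost rate. The beliefs need not be true posteriors.

**Lemma 1.** *If all beliefs of a Bayesian plan are almost surely positive at $B$, then*

$$\rho\le\mathsf E\sum_{\rm resets}\log\frac{\pi^{\rm new}(B)}{\pi^{\rm old}(B)}.$$

*Proof.* Put $q(u^r,b)=\pi_0(b)\prod_{j\le r}W_j(u_j|b,u^{j-1})$, and regard it as a law of $u^{r+1}$. Since relative entropy is nonnegative,

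$$I_j\le \mathsf E\log\frac{p(U_j|U^{j-1},V_{j-1})}{q(U_j|U^{j-1})}.$$

Summing over $j\le r+1$ gives

$$\rho\le\mathsf E\log\left[\frac{\pi^{\rm final}(B)}{\pi_0(B)}\prod_{j=1}^r\frac{p(U_j|U^{j-1},V_{j-1})}{W_j(U_j|B,U^{j-1})}\right].$$

By Bayes' rule, the $j$th factor of the product is the value of $\pi(B)$ before the $j$th update divided by its value after. The leading ratio telescopes over all updates and resets. The updates cancel, and the resets remain. ∎

The second lemma is the only place where the alphabet must be binary.

**Lemma 2.** *Let $P$ be admissible with $B\in\{0,1\}$, and let $\epsilon>0$. There is a plan with binary labels and $\rho\le J(P)+\epsilon$ whose law of $(T,B)$ is within $\epsilon$ of $P$ in total variation.*

*Proof.* Duplicating an action if necessary, assume $|\mathcal A|\ge2$. Draw the histories as a tree, omitting state transitions of probability zero. Replace each choice of an action by a sequence of binary choices, called *forks*. Let $F$ bound the number of forks on a path. For each node $w$ put

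$$\pi_w(b)=P(B=b\,|\,w),\qquad \lambda_w=\log\frac{\pi_w(1)}{\pi_w(0)}.$$

Since $J$ is continuous, we may perturb $P$ so that all fork probabilities and all $P(b|t)$ are positive. We may also assume that the two children of each fork have different values of $\pi_w(1)$. Indeed, their sets of leaves are disjoint, so the difference is a nonconstant affine function of the numbers $P(1|t)$. Name the children $w_0,w_1$ so that $\lambda_{w_0}<\lambda_{w_1}$. Then

$$\pi_w=P(w_0|w)\,\pi_{w_0}+P(w_1|w)\,\pi_{w_1}, \tag{3}$$

and hence $\lambda_{w_0}<\lambda_w<\lambda_{w_1}$.

*The plan.* Fix $\Delta>0$. Let every $W_j$ be the binary symmetric channel with crossover probability $1/(1+2^\Delta)$. Each Bayes update then moves the log-odds $\lambda$ of the belief by $\pm\Delta$. The prior is $P_B$.

The plan keeps a pointer into the tree. Whenever the pointer moves to a node $w$, the belief is reset to $\pi_w$. The first move is made on seeing $S_0$, and the later ones are as follows.

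- At a fork $w$, the pointer waits until $\lambda$ leaves $(\lambda_{w_0},\lambda_{w_1})$. It then moves to the child on the side of the exit.
- Once the forks have specified an action, that action is performed in the same round. The pointer moves according to the state observed.
- At a leaf the pointer stays, while labels and updates continue.
- If no leaf has been reached by the end of round $r$, the pointer is forced through child $w_0$ at every remaining fork, and the resulting actions are performed.

*The law of $(T,B)$.* First ignore the limit $r$. Each step of $\lambda$ is upward with probability at least $1/(1+2^\Delta)$, so every waiting time is almost surely finite. Thus, for fixed $\Delta$, the probability $\eta_r$ that forcing is needed tends to zero as $r\to\infty$.

Between resets, $\pi(1)$ is a bounded martingale by rule 1. At a fork $w$ it starts from $\pi_w(1)$ and stops within $\Delta$ of $\pi_{w_0}(1)$ or $\pi_{w_1}(1)$. By optional stopping, the probability $\theta_w$ of the upper exit satisfies

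$$\big|(1-\theta_w)\pi_{w_0}(1)+\theta_w\pi_{w_1}(1)-\pi_w(1)\big|\le\Delta .$$

Comparison with (3) shows that $\theta_w\to P(w_1|w)$ as $\Delta\to0$. The states follow the correct kernels. After arrival at a leaf $t$, the martingale property gives $B$ the law $\pi_t=P(\cdot|t)$. So the law of $(T,B)$ tends to $P$ when $r\to\infty$ and then $\Delta\to0$.

*The rate.* The resets caused by states contribute exactly

$$\imath(T,B)=\sum_{k=0}^K\log\frac{P(B|T_k)}{P(B|G_k)}.$$

This is a fixed bounded function whose mean under $P$ is $J(P)$.

The function $\log\pi(b)$ is 1-Lipschitz in $\lambda$. An unforced reset at a fork only removes the overshoot, so it contributes at most $\Delta$. A forced reset contributes at most $\lambda^*=\max_w\lambda_w-\min_w\lambda_w$. Lemma 1 gives

$$\rho\le\mathsf E\,\imath(T,B)+F\Delta+F\lambda^*\eta_r .$$

The right side tends to $J(P)$ in the same iterated limit. ∎

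### A. Proof of Achievability

We first run a given plan on $n$ cells at once. Fix $\epsilon>0$ and $0<\delta<\epsilon/(2r+2)$.

**Codebook generation.** Build a tree of depth $r+1$. A node reached through sequences $\mathbf u_1,\dots,\mathbf u_{j-1}$ has $\lceil2^{n(I_j+2\delta)}\rceil$ children. They carry independent sequences drawn from $\prod_i p(u_{j,i}|u_i^{j-1})$. For large $n$ there are at most $2^{n(\rho+\epsilon)}$ leaves. Each leaf carries a sequence $\mathbf b$ whose marginal law is i.i.d. $p(b)$.

**Encoding.** In round $j$, and once more for $j=r+1$, the encoder scans the children of its current node. For each it computes

$$\Lambda=\prod_{i=1}^n\frac{p(u_{j,i}|u_i^{j-1},v_{j-1,i})}{p(u_{j,i}|u_i^{j-1})}.$$

It accepts the child with probability $2^{-n(I_j+\delta)}\Lambda$ if this number is at most 1, and rejects it otherwise. It moves to the first accepted child, or to the first child if none is accepted. It then performs in every cell the actions that the plan prescribes.

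Condition on the past. The children being scanned have not been examined before, so they still have their original law. Call $\prod_i p(u_{j,i}|u_i^{j-1},v_{j-1,i})$ the target law, and let $\beta$ be its probability of $\{\Lambda\le2^{n(I_j+\delta)}\}$. Each child is accepted with probability $\beta2^{-n(I_j+\delta)}$, and an accepted sequence has the target law conditioned on that event. The law of the selected sequence is therefore within

$$1-\beta+\exp(-\beta2^{n\delta})$$

of the target law in total variation. If the past consists of $n$ independent runs of the plan, the law of large numbers gives $\mathsf E\beta\to1$. Induction on $j$ proves the following.

> $(*)$ Averaged over the codebook, the law of $(\mathbf T,\mathbf B)$ is within $o(1)$ in total variation of $n$ independent runs of the plan. Here $\mathbf B$ is the sequence at the selected leaf.

Now let $P$ satisfy (1), and take the plan from Lemma 2.

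**Decoding, case (a).** Here $B=\hat S$ and $R+J(P)\le C_0$. Suppose $C_0>0$. Apply the construction to $n'=\lfloor nC_0/(C_0+3\epsilon)\rfloor$ cells and treat the others arbitrarily. A message of $n'R$ bits and the leaf index together take at most $n'(C_0+2\epsilon)$ bits, which the link carries reliably. The decoder outputs the sequence at that leaf. The fraction of untreated cells vanishes with $\epsilon$.

If $C_0=0$, then $R=J(P)=0$. Each conditional law $P(t|\hat s)$ then has the correct state kernels, and time sharing between constant estimates suffices.

**Decoding, case (b).** Generate an independent codebook for each of $2^{nR'}$ messages. The decoder seeks the unique message that has a leaf $\mathbf b$ with

$$\sum_{i=1}^n\log\frac{p(b_i|y_i)}{p(b_i)}\ge n\big(I(B;Y)-\epsilon\big),$$

where all quantities refer to the plan. By $(*)$, the selected leaf passes with probability tending to 1. A leaf of another message is independent of $\mathbf Y$, so by Markov's inequality it passes with probability at most $2^{-n(I(B;Y)-\epsilon)}$. The error probability therefore vanishes if

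$$R'<I(B;Y)-\rho-2\epsilon. \tag{4}$$

Under $P$ we have $B=Y$, so the right side is at least $H(Y)-J(P)-o(1)$ as $\epsilon\to0$. The link separately carries further message bits at any rate below $C_0$.

In both cases, $(*)$ shows that the average cost and distortion converge in probability to their means under the plan. Fix codebooks and encoder coins for which a decoding error or an excess in either average has vanishing probability. Since $c$ and $d$ are bounded, letting $\epsilon\to0$ completes the proof. For each $\epsilon$, the number of rounds does not depend on $n$. ∎

Lemma 1, $(*)$ and (4) hold with the same proofs for variables with densities, provided the information quantities are finite. Section IV-C uses this.

### B. Proof of the Converse

Fix a code and put $B_i=(Y_i,\hat S_i)$. List its $N=n(K+1)$ states $O_1,\dots,O_N$ in the order in which they appear, with the initial states first. Say that $O_\ell$ is state number $k_\ell$ of cell $i_\ell$, and let $G_{(\ell)}$ be that cell's history just before it. The triple $(i_\ell,k_\ell,G_{(\ell)})$ is a function of $(M,O^{\ell-1})$. Given $(M,O^{\ell-1})$, the state $O_\ell$ has law $p(\cdot|G_{(\ell)})$.

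Let $L$ be independent and uniform on $\{1,\dots,N\}$, and put $(Q,\kappa)=(i_L,k_L)$. In every run, $\ell\mapsto(i_\ell,k_\ell)$ is a bijection onto $\{1,\dots,n\}\times\{0,\dots,K\}$. Hence $(Q,\kappa)$ is uniform on this set and independent of the run.

Let $P$ be the law of the complete history of cell $Q$ together with $B_Q$. Given $G_{(L)}=g$, the state $O_L$ has law $p(\cdot|g)$, and the length of $g$ identifies $\kappa$. So $P$ is admissible. Its cost and distortion are those of the code. Now

$$\begin{aligned}
I(O^N;\mathbf Y,\mathbf Z|M)&\overset{(a)}{\ge}\sum_{\ell=1}^N\Big(H(O_\ell|M,O^{\ell-1})-H(O_\ell|M,O^{\ell-1},\mathbf B)\Big)\\
&\overset{(b)}{\ge}N\,H(O_L|G_{(L)})-\sum_{\ell=1}^NH(O_\ell|G_{(\ell)},B_{i_\ell})\\
&\overset{(c)}{\ge}N\,I(O_L;B_Q|G_{(L)})\\
&\overset{(d)}{=}nJ(P).
\end{aligned}$$

Here (a) holds because $\mathbf B$ is a function of $(\mathbf Y,\mathbf Z)$. Step (b) uses the law of $O_\ell$ in the first term and removes conditioning in the second. Step (c) removes the conditioning on $L$, and (d) averages over $\kappa$.

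Adding $I(M;\mathbf Y,\mathbf Z)$ to both sides gives

$$I(M;\mathbf Y,\mathbf Z)+nJ(P)\le I(M,O^N;\mathbf Y,\mathbf Z)\le H(\mathbf Y)+I(\mathbf X;\mathbf Z)\le nH(Y)+nC_0 .$$

Fano's inequality, compactness of the admissible laws and continuity now give (1). This completes the proof of Theorem 1. ∎

## III. Larger Alphabets

To see how far the formula extends, consider a *single-write cell*. It has $K=1$, an initial state $S=S_0$, and a readout $Y=S_1\sim p(y|a,s)$. There is no link and no estimation. The bound (1) becomes $\max_{p(a|s)}I(A;Y|S)$, the capacity when the decoder also knows the state.

With a binary readout, the belief moves along a line and cannot step around the point at which a cell should act. For larger readouts, an ordering condition has the same effect.

**Theorem 2.** *Fix $p(a|s)$ for a single-write cell with any finite readout alphabet. Suppose that the states can be numbered $1,\dots,r$ so that the backward channel $p(a|y,s)$ is a degraded version of $p(a|y,s+1)$ for each $s<r$. Then the rate $I(A;Y|S)$ is achievable at cost $\mathsf E\,c(T)$.*

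*Proof.* The degradation gives a Markov chain $Y\to U_r\to\dots\to U_1$ in which the channel from $Y$ to $U_s$ is $p(a|y,s)$. Let $W_j(u_j|y,u^{j-1})$ be its conditional laws.

Start a Bayesian plan from $p(y)$, and reset the belief to $p(y|s)$ on seeing $S=s$. After round $s$, the label $U_s$ has law $p(a|s)$. By the Markov property, the belief is then $p(y|a=U_s,s)$. Write $A=U_s$, read $Y$, and reset the belief to the point mass at $Y$. Then $B=Y$, and Lemma 1 gives $\rho\le I(Y;S)+H(Y|A,S)$. Now apply (4). ∎

For example, let an $m$-ary cell store its input with probability $\beta_S$ and a uniform symbol otherwise. The uniform input is optimal, and its backward channels are ordered by $\beta_s$. So (1) is tight for this cell. Without some such condition, it can be far from tight.

**Theorem 3.** *Let $m\ge2$ and $q=2^{m^2}$. Consider the single-write cell in which $S$ is uniform on the plane $\mathbb F_q^2$, the action is a direction, and $Y$ is uniform on the line through $S$ in that direction. With no cost constraint,*

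$$C\le4m+5,\qquad\text{whereas}\qquad\max I(A;Y|S)\ge m^2-1 .$$

*Proof.* Given $S$, the readout identifies the direction unless $Y=S$. A uniform direction thus gives $I(A;Y|S)=(1-1/q)\log(q+1)\ge m^2-1$.

For the upper bound, take a code with $2^{nR}$ messages and error probability at most $1/8$. At least half of the messages have error probability at most $1/4$. Fix one of these whose decoding set satisfies

$$|\mathcal D|\le2q^{2n}2^{-nR}.$$

Let $\mathcal G$ be the set of state vectors $\mathbf s$ for which $\mathbf Y\in\mathcal D$ with probability at least $1/2$. Then $|\mathcal G|\ge q^{2n}/2$. Put $e=q/2^{m+2}$ and $\nu=(n+1)/m$. Let $\mathcal D^+$ consist of the vectors that differ from a member of $\mathcal D$ in at most $\nu$ cells.

*Pruning.* Fix $\mathbf s\in\mathcal G$. The encoder is now a decision tree of depth $n$. Each internal node writes one cell and has $q$ equally likely children. Consider a node with success probability $\gamma>0$, and call it *regular* if at least $2e$ of its children have success probability at least $\gamma/2$. If it is not regular, some child has success probability at least $2^m\gamma$, because otherwise

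$$\gamma<\frac{2e}{q}\,2^m\gamma+\frac\gamma2=\gamma .$$

Starting from the root, keep $2e$ such children at each regular node and one such child at each other node. A retained path with $x$ irregular nodes ends with success probability at least $2^{-1-n+mx}$. Hence $x\le\nu$, and its readout lies in $\mathcal D$.

*Polynomials.* Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ in the $2n$ coordinates, with degree less than $e$ in each. We claim that any $f\in\mathcal P$ that vanishes on $\mathcal D^+$ also vanishes at $\mathbf s$.

To each retained node attach a point $\mathbf z$. Set $z_i=y_i$ if cell $i$ has already been written at a regular node, and $z_i=s_i$ otherwise. We show that $f(\mathbf z)=0$ by induction from the leaves.

- At a leaf, $\mathbf z\in\mathcal D^+$.
- An irregular node has the same point as its retained child.
- At a regular node that writes cell $i$, the points of the node and its children lie on one line, along which only $z_i$ varies. On this line $f$ has degree at most $2e-2$ and at least $2e$ zeros, so it vanishes identically.

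The point at the root is $\mathbf s$, which proves the claim.

*Counting.* By the claim, the restriction of $\mathcal P$ to $\mathcal G$ has dimension at most $|\mathcal D^+|$. Choose a random $e$-element subset of $\mathbb F_q$ in each coordinate. Some resulting grid contains at least $e^{2n}/2$ points of $\mathcal G$, and $\mathcal P$ interpolates every function on that grid. Therefore

$$\tfrac12e^{2n}\le|\mathcal D^+|\le2^nq^{2\nu}|\mathcal D|.$$

Taking logarithms gives $R\le2\log(q/e)+1+2m+o(1)=4m+5+o(1)$. ∎

## IV. Illustrative Examples

### A. Active Classification with a Second Look

Each target has a fair binary class $\Theta$. A survey reveals $S_0$, which is $\Theta$ seen through a binary symmetric channel with crossover probability $0<\alpha<1/2$. The action $A=1$ costs one unit and reveals $\Theta$. The action $A=0$ is free and reveals nothing. With budget $\Gamma\le1$, the smallest possible classification error is $D=\alpha(1-\Gamma)$.

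**Proposition 1.** *The least link capacity with which the station attains $D=\alpha(1-\Gamma)$ is*

$$1-h_2(\alpha\Gamma)+\Gamma h_2(\alpha).$$

*Proof.* An admissible law attains this distortion exactly when $\mathsf P(A=1)=\Gamma$, with $\hat S=\Theta$ when $A=1$ and $\hat S=S_0$ otherwise. Then $J=I(\hat S;S_0)+\Gamma h_2(\alpha)$ and $\mathsf P(\hat S\ne S_0)=\alpha\Gamma$. Fano's inequality gives $I(\hat S;S_0)\ge1-h_2(\alpha\Gamma)$, with equality when $A$ is independent of $S_0$. Apply Theorem 1(a). ∎

For comparison, suppose that each decision to look may use only the message and that target's own survey bit. Given the message, the vehicle's best guesses are then independent bits, each of entropy at least $h_2((1-\alpha)/2)$. The station must reproduce all but a vanishing fraction of them. For $\alpha=1/4$ and $\Gamma=1/2$ this takes at least $0.954$ bits per target, while the optimum is about $0.862$. Inspecting the targets separately and then compressing is therefore strictly suboptimal.

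### B. Binary Memory with State Known at the Encoder

If a single-write memory is written in a prescribed order, its capacity is the Gel'fand–Pinsker value

$$C_{\rm GP}=\max_{p(u|s),\,a(u,s)}\big(I(U;Y)-I(U;S)\big),$$

with or without read-back [4], [5]. Without read-back, the order is irrelevant. The two freedoms help only in combination.

**Proposition 2.** *A single-write cell with binary readout and no cost constraint has capacity $C=\max_{p(a|s)}I(A;Y|S)$. Suppose further that all $p(s)$ and all $p(y|a,s)$ are positive, and put*

$$\omega(s)=\max_a\log\frac{p(1|a,s)}{p(0|a,s)}-\min_a\log\frac{p(1|a,s)}{p(0|a,s)} .$$

*Then $C>C_{\rm GP}$ unless $\omega$ is constant.*

*Proof.* The formula is Theorem 1(b). For an optimal Gel'fand–Pinsker choice,

$$C_{\rm GP}=I(A;Y|S)-I(U;S|Y).$$

If this equals $C$, then $U\to Y\to S$ is a Markov chain and $p(a|s)$ achieves capacity in every state. Positivity and the Markov chain imply that every used $u$ occurs with every $s$, and that

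$$\log\frac{p(1|a(u,s),s)}{p(0|a(u,s),s)}=\log\frac{\mathsf P(Y=1|s)}{\mathsf P(Y=0|s)}+\log\frac{p(u|Y=1)}{p(u|Y=0)} .$$

By strict concavity of $h_2$, a capacity-achieving input uses both the largest and the smallest value of $p(1|a,s)$. So the range of the left side over $u$ has length $\omega(s)$. The length of the range of the right side does not depend on $s$. ∎

Thus cells with symmetric write noise of known level $\delta_S\in(0,1/2]$ store $1-\mathsf E\,h_2(\delta_S)$ bits each. This exceeds $C_{\rm GP}$ whenever the level varies.

As another example, take the channel studied in [11], [12], in which $S$ is a fair bit and $Y$ equals $A$ or $S$ with equal probability. Checking the four maps $a(u,\cdot)$ gives $C_{\rm GP}=\max_x\big(h_2(x)-h_2(x/2)\big)\approx0.272$. In each state the cell is a Z-channel, so Proposition 2 gives $C=\log(5/4)\approx0.322$.

### C. Gaussian Cells with State-Dependent Gain, Offset and Noise

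Let $S$ take finitely many values, and let a single write produce

$$Y=g_SA+\mu_S+Z,\qquad Z\sim\mathrm N(0,N_S),$$

where $g_s\neq0$ and $N_s>0$. The expected average of $A^2$ is at most $\Gamma>0$. Costa's theorem [14] shows that the decoder need not know the offset. With free order and read-back, it need not know the gain or the noise level either.

**Proposition 3.** *With free order and read-back, the capacity is*

$$\max_{P_s\geq0:\ \mathsf EP_S\le\Gamma}\ \mathsf E\,\tfrac12\log\Big(1+\frac{g_S^2P_S}{N_S}\Big).$$

*Proof.* Fix $\eta>0$ and powers $P_s>0$ with $\mathsf EP_S<\Gamma$. Put

$$\sigma_s^2=g_s^2P_s+N_s+\eta,\qquad\tau_s=\frac1{N_s+\eta}-\frac1{\sigma_s^2}.$$

List the distinct values of $\tau_s$ as $\tau^{(1)}<\dots<\tau^{(r)}$, and set $\tau^{(0)}=0$. Use the Bayesian plan with prior $\sum_sp(s)\,\mathrm N(\mu_s,\sigma_s^2)$ and kernels

$$W_j(\cdot|b)=\mathrm N\Big(b,\frac1{\tau^{(j)}-\tau^{(j-1)}}\Big).$$

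On seeing $S=s$, reset the belief to $\mathrm N(\mu_s,\sigma_s^2)$. After the round with $\tau^{(j)}=\tau_s$, the belief is $\mathrm N(\xi,N_s+\eta)$, where $\xi\sim\mathrm N(\mu_s,g_s^2P_s)$. Write $A=(\xi-\mu_s)/g_s$, read $Y$, and reset the belief to $\mathrm N(Y,\eta)$.

Then $A\sim\mathrm N(0,P_s)$ in state $s$, and $B\sim\mathrm N(Y,\eta)$ given $(S,A,Y)$. Lemma 1 gives

$$\rho\le\mathsf E\log\frac{p(B|S)}{p(B)}+\mathsf E\log\frac{p(B|Y)}{p(B|A,S)}=I(B;Y)-I(A;B|S).$$

By (4), the rate

$$I(A;B|S)=\mathsf E\,\tfrac12\log\Big(1+\frac{g_S^2P_S}{N_S+\eta}\Big)$$

is achievable. To meet the power constraint, write zeros once the total energy would exceed $n\Gamma$. By $(*)$, this happens with vanishing probability. Let $\eta\to0$ and optimize the powers.

For the converse, give $\mathbf S$ to the decoder. Given $(M,\mathbf S)$, the vector $\mathbf y$ determines the order and the inputs, and its density is the product of the $n$ noise densities. Hence

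$$h(\mathbf Y|M,\mathbf S)=n\,\mathsf E\,\tfrac12\log(2\pi eN_S).$$

Let $P_s$ be the mean input power of a uniformly chosen cell, given that its state is $s$. Then

$$h(\mathbf Y|\mathbf S)\le n\,\mathsf E\,\tfrac12\log\big(2\pi e(g_S^2P_S+N_S)\big).$$

Subtract and apply Fano's inequality. ∎

## V. Conclusions

Starting from the active classification scenario of [1], we allowed the encoder to act repeatedly on independent cells in an order of its choice. For binary decisions over a state-independent link, and for binary readouts, the capacity–distortion function is a convex program that charges only for the states. One layered codebook attains it, because each cell can postpone its next action until a common sequence of weak signals has selected that action. Adaptive action in this sense can strictly increase the rate of pure communication. The formula also holds for single-write cells with ordered backward channels and for the scalar Gaussian cells of Section IV-C, but it fails for some large alphabets. The smallest alphabet for which it fails, and the capacity when it does, remain open.
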